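# Crowdsourcing label quality with dependent and unequal workers: the minimax error up to an absolute constant

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual guarantees for majority voting in crowdsourcing assume that all workers err independently. We assume only that any $k$ of the $N$ workers err independently and that their average error probability is at most $q<1/2$. Individual accuracies are arbitrary. We give an explicit quantity $U(N,k,q)$ that determines the worst-case label error of majority voting up to an absolute constant factor, for all $N$, $k$ and $q$. No aggregation rule improves on it by more than an absolute constant factor in the worst case, even if it knows the joint distribution of the errors. We also evaluate $U$ for a fixed margin, including its polynomial prefactor, and obtain matching rates under the Tsybakov condition.

**Keywords** crowdsourcing, majority voting, label quality, limited independence, minimax error, Krawtchouk polynomials

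## 1 Introduction

Crowdsourcing platforms supply labels cheaply, but a single label is unreliable. A task is therefore sent to $N$ workers, and the majority answer is kept. Wang and Zhou [1] analyzed this practice for workers drawn independently from a crowd. If a random worker errs with probability $q<1/2$, their argument bounds the label error by

$$2\exp\big(-2N(1/2-q)^2\big). \tag{1}$$

Their Theorems 1–3 apply (1) to particular distributions of worker quality, and their Theorem 4 adds difficult tasks. (We state (1) in terms of the true mean accuracy. The function $\varphi$ in their Theorem 2 overestimates that mean: at $\mu_i=1$ it gives $0.675$ instead of $0.540$.)

Real workers communicate and share tools, and [1] leaves relationships among workers as a direction for future work. Independence within small groups can be checked from data, but independence of the whole panel is much harder to check. We therefore ask what label quality is guaranteed when only groups of at most $k$ workers are known to be independent.

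### 1.1 Prior work

For independent workers the picture is nearly complete. Li and Yu [2] gave finite-sample bounds for weighted votes. Gao et al. [3] found the exact error exponents of majority voting and of the optimal rule. Khetan and Oh [4] treated tasks of varying difficulty with adaptive assignment, and Feng et al. [5] derived power laws from the distribution of margins. Hoeffding [6] showed that, for a given average, equal probabilities maximize the tails of a sum of independent bits.

For $k$-wise independent bits, Schmidt et al. [7] proved that the Chernoff bound survives when $k$ is large enough. For majority voting their condition is $k\geqslant N(1/2-q)/(1-q)$. Skorski [8] sharpened the moment bounds. Bun and Steinke [9] and Derksen et al. [10] gave lower bounds for unbiased bits. In general these upper and lower bounds differ by factors at least exponential in $k$. Exact tail bounds are known for very small $k$ [11,12].

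The closest work is that of Benjamini et al. [13] and Peled et al. [14]. The former bounded point masses and tails from above using the classical moment problem. The latter proved a lower bound for the event that all bits equal one. It requires $k\leqslant cNq(1-q)$, and it loses a factor exponential in $N$ when $k$ is proportional to $N$. Berend et al. [15] computed the maximal probability of that event exactly for extreme biases. Navon and Samorodnitsky [16] bounded a related linear program from coding theory.

### 1.2 Our focus and contributions

Our main result, Theorem 2, improves (1) in three ways.

1. **Hypothesis.** The workers may have arbitrary individual accuracies and need only be $k$-wise independent.
2. **Precision.** The bound is sharp up to an absolute constant factor for every $N$, $k$ and $q$.
3. **Optimality.** The matching lower bound holds for every aggregation rule.

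We use the linear program of [13,14], Prékopa's description of its extremal polynomials [17], and a discrete Chebyshev–Markov–Stieltjes inequality (see [18]). The idea of comparing extremal polynomials with squares is from [14]. The main new steps are a comparison that loses only a constant (Lemma 5) and a reduction from unequal to equal accuracies that preserves limited independence (Lemma 6).

Section 2 sets up the model. Section 3 proves the main result. Section 4 gives explicit rates, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2 Preliminaries

A task has a label $y\in\{0,1\}$ and receives votes $y^1,\dots,y^N$. Let $X_j=\mathbb I(y^j\neq y)$, $S=\sum_jX_j$ and $t=\lceil N/2\rceil$. The majority label $\widehat y$ breaks ties at random, so $P(\widehat y\ne y)\leqslant P(S\geqslant t)$. Throughout, $p=1-q$ and $\theta=p-q$.

For $1\leqslant k\leqslant N$ and $0<q<1/2$, the workers form an **$(N,k,q)$-crowd** if, given the task and either value of $y$,

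- any $k$ of $X_1,\dots,X_N$ are independent, and
- $\frac1N\sum_jP(X_j=1)\leqslant q$.

Sensitivities and specificities may differ between workers and between tasks. Spammers and adversaries are allowed. The setting of [1] has $k=N$ and, given the task and $y$, equal values of $P(X_j=1)$.

Let $\mu_n$ be the $\mathrm{Bin}(n,q)$ distribution, with expectation $\mathbb E_n$. Let $\mathcal A_{n,k}$ be the convex set of distributions on $\{0,\dots,n\}$ whose first $k$ moments agree with those of $\mu_n$, and put

$$M_{n,k}(x)=\max_{\nu\in\mathcal A_{n,k}}\nu(x).$$

The sum of $n$ $k$-wise independent bits of mean $q$ has its law in $\mathcal A_{n,k}$. Conversely, take exchangeable bits whose sum $S$ has its law in $\mathcal A_{n,k}$. Any $j\leqslant k$ of them all equal one with probability $\mathbb E(S)_j/(n)_j=q^j$, so they are $k$-wise independent. Here $(s)_j=s(s-1)\cdots(s-j+1)$. We will use the identity

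$$(s)_a(n-s)_b\,\mu_n(s)=(n)_{a+b}\,q^ap^b\,\mu_{n-a-b}(s-a). \tag{2}$$

Let $K_0,\dots,K_n$ be the orthonormal (Krawtchouk) polynomials of $\mu_n$. Put $m_j=nq+\theta j$ and $r_j=\sqrt{pq\,j(n-j+1)}$, with $r_j=0$ outside $1\leqslant j\leqslant n$. The following standard identities hold for $s\in\{0,\dots,n\}$ [19, Section 9.11]:

$$(1+pz)^s(1-qz)^{n-s}=\sum_j\sqrt{\tbinom nj(pq)^j}\,K_j(s)z^j, \tag{3}$$

$$(s-m_j)K_j(s)=r_{j+1}K_{j+1}(s)+r_jK_{j-1}(s), \tag{4}$$

$$LK_j=jK_j,\quad\text{where }(Lh)(s)=m_sh(s)-ps\,h(s-1)-q(n-s)h(s+1). \tag{5}$$

The matrix $(\sqrt{\mu_n(s)}K_j(s))_{s,j}$ is orthogonal. Hence for each $x$ there is a random variable $J=J_{n,x}$ with $P(J=j)=\mu_n(x)K_j(x)^2$. Define

$$\Pi_{n,d}(x)=P(J\leqslant d)=\mu_n(x)\sum_{j\leqslant d}K_j(x)^2.$$

A triple of nonnegative integers $(a,b,d)$ is *admissible* for $x$ if $a\leqslant x$, $b\leqslant N-x$ and $a+b+2d\leqslant k$. Our bounds are expressed through

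$$B(x)=\frac{\mu_N(x)}{\max_{(a,b,d)\text{ admissible}}\Pi_{N-a-b,\,d}(x-a)},\qquad U(N,k,q)=\mu_N(S>t)+B(t). \tag{6}$$

The first term of $U$ is a tail probability for independent workers. The second accounts for dependence.

## 3 Theoretical analysis on label quality

### 3.1 Dependent workers with equal accuracies

We begin with workers who all err with probability $q$, and we treat every threshold at once.

**Theorem 1.** Let $0<q\leqslant1/2$, $k\leqslant N$ and $x\in\{0,\dots,N\}$. Then $B(x)/120\leqslant M_{N,k}(x)\leqslant B(x)$, and

$$\frac{\mu_N(S>x)+B(x)}{121}\leqslant\max_{\nu\in\mathcal A_{N,k}}\nu(S\geqslant x)\leqslant\mu_N(S>x)+B(x).$$

*Proof.* For an admissible triple, put $n=N-a-b$ and $h(s)=\sum_{j\leqslant d}K_j(x-a)K_j(s)$, using the polynomials of $\mu_n$. The polynomial $f(s)=(s)_a(N-s)_b\,h(s-a)^2$ has degree at most $k$ and is nonnegative on $\{0,\dots,N\}$. By (2), every $\nu\in\mathcal A_{N,k}$ satisfies

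$$\nu(x)\leqslant\frac{\mathbb E_Nf}{f(x)}=\frac{\mu_N(x)\,\mathbb E_nh^2}{\mu_n(x-a)\,h(x-a)^2}=\frac{\mu_N(x)}{\Pi_{n,d}(x-a)}.$$

Thus $M_{N,k}(x)\leqslant B(x)$.

For the lower bound, let $i\geqslant0$ be the smallest integer such that $i=x$ or

$$k-i\leqslant2\lceil(N-i)q\rceil-2. \tag{7}$$

Then $i\leqslant k$. Write $(n,k',x')=(N-i,k-i,x-i)$. Applying Lemma 3 $i$ times gives

$$\frac{M_{N,k}(x)}{\mu_N(x)}\geqslant\frac{M_{n,k'}(x')}{\mu_n(x')}.$$

*Case 1: (7) holds.* By Lemma 1, $M_{n,k'}(x')=\mathbb E_nf/f(x')$ for a polynomial

$$f(s)=s^a(n-s)^bF(s-a),\qquad F(s)=g(s)g(s+1).$$

Here $a,b\in\{0,1\}$, $\deg g=d$, $a+b+2d=k'$, and $F\geqslant0$ on the integers. Put $n'=n-a-b$.

If $a=b=0$, then (7) gives $d\leqslant\lceil nq\rceil-1<nq$. Otherwise it gives $d\leqslant\lceil nq\rceil-2<(n-2)q$. In both cases $d\leqslant n'q$, so (2) and Lemma 5 yield

$$\frac{M_{N,k}(x)}{\mu_N(x)}\geqslant\frac{\mathbb E_{n'}F}{\mu_{n'}(x'-a)F(x'-a)}\geqslant\frac1{120\,\Pi_{n',d}(x'-a)}. \tag{8}$$

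The triple $(i+a,b,d)$ is admissible for $x$. Hence $M_{N,k}(x)\geqslant B(x)/120$.

*Case 2: (7) fails, so $i=x$.* The triple $(x,0,d)$ with $d=\lfloor k'/2\rfloor$ is admissible, and $d\geqslant\lceil nq\rceil-1$. If $nq\geqslant1$, Lemma 4(a) gives $\Pi_{n,d}(0)\geqslant P(J_{n,0}<nq)\geqslant1/100$. If $nq<1$, then $\Pi_{n,d}(0)\geqslant p^n\geqslant p^{1/q}\geqslant1/4$. So $B(x)\leqslant100\mu_N(x)\leqslant100M_{N,k}(x)$.

Finally, the upper bound on the tail follows from Lemma 2. The lower bound holds because the maximal tail is at least both $\mu_N(S>x)$ and $M_{N,k}(x)$. ∎

Theorem 1 says that squares multiplied by falling factorials are optimal test polynomials, up to a constant factor. Keeping only $a=b=0$ in (6) gives the upper bound of [13].

### 3.2 Dependent workers with arbitrary accuracies

We now allow any mixture of experts, spammers and adversaries, and compare majority voting with all other rules.

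**Theorem 2.** There is an absolute constant $C$ such that the following hold for all $1\leqslant k\leqslant N$ and $0<q<1/2$.

(a) For every $(N,k,q)$-crowd and either label, majority voting satisfies

$$P(\widehat y\neq y)\leqslant C\,U(N,k,q).$$

If every worker errs with probability $q$, one may take $C=1$.

(b) There is an $(N,k,q)$-crowd on which, for a uniformly random label, every rule $\widetilde y$ based on the votes satisfies

$$P(\widetilde y\ne y)\geqslant U(N,k,q)/363.$$

The rule may be randomized and may depend on the joint distribution of the errors.

*Proof.* (a) The case of equal accuracies is Theorem 1. In general, let $q_j=P(X_j=1)$. Turn each correct vote into a wrong one, independently with probability $\varepsilon$. This preserves $k$-wise independence, can only increase $S$, and replaces $q_j$ by $q_j+\varepsilon(1-q_j)$. After one such step we may assume that the $q_j$ have average exactly $q$.

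Let $\nu_\varepsilon$ be the law of $S$ after a further step with parameter $\varepsilon$. Let $P_\varepsilon$ be the law of a sum of fully independent bits with the same means. These two laws have the same first $k$ moments. Lemma 6 provides a random $\varepsilon$ with $\mathbb EP_\varepsilon\leqslant C\mu_N$ pointwise. Hence

$$\nu=\mu_N+\frac1C\big(\mathbb E\nu_\varepsilon-\mathbb EP_\varepsilon\big)$$

satisfies $\nu\geqslant\mathbb E\nu_\varepsilon/C\geqslant0$ and belongs to $\mathcal A_{N,k}$. By Theorem 1,

$$P(S\geqslant t)\leqslant\mathbb E\nu_\varepsilon(S\geqslant t)\leqslant C\nu(S\geqslant t)\leqslant CU.$$

(b) Write $M=M_{N,k}$. Let $\nu_1,\nu_2\in\mathcal A_{N,k}$ maximize the mass at $t$ and at $N-t$, respectively, and put $\nu=(\mu_N+\nu_1+\nu_2)/3$. For both labels, let the errors be exchangeable with $S\sim\nu$.

A vote vector with $s$ ones has probability $\nu(s)/\binom Ns$ when $y=0$, and $\nu(N-s)/\binom Ns$ when $y=1$. Every rule therefore has error at least

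$$R=\frac12\sum_s\min\{\nu(s),\nu(N-s)\}.$$

Note that $\mu_N(N-s)\geqslant\mu_N(s)$ for $s\geqslant t$. If $N$ is even, this gives $3R\geqslant\mu_N(S>t)+M(t)$. If $N$ is odd, it gives

$$3R\geqslant\mu_N(S\geqslant t)+\min\{M(t),M(t-1)\}.$$

Lemma 2, applied to $\nu_1$ at the point $t-1$, shows that $M(t)\leqslant\mu_N(S\geqslant t)+M(t-1)$. So for either parity, $3R\geqslant\max\{\mu_N(S>t),M(t)\}\geqslant U/121$. ∎

Theorem 2 identifies $U$ as the minimax label error up to an absolute constant, and shows that majority voting attains it. This is a worst-case statement. For a particular crowd with known unequal accuracies, weighting the votes can still help.

## 4 Explicit error rates

### 4.1 Tasks with a fixed margin

To compare $U$ with (1), define

$$\kappa_*=\begin{cases}1-\sqrt{1-\theta^2},&\theta^2\leqslant1/2,\\[1mm] 1-\dfrac1{2\theta},&\theta^2>1/2,\end{cases}\qquad \omega(v)=\begin{cases}\dfrac{\theta v}{\sqrt{(1-\theta^2)(1-v^2)}},&\theta\leqslant v<1,\\[3mm]\dfrac{1+\theta^2-\theta/v}{1-\theta^2},&0<v<\theta.\end{cases}$$

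The function $\omega$ is continuous and increasing, and $\omega(1-\kappa_*)=1$. For $0\leqslant\kappa\leqslant\kappa_*$, let $I(\kappa)=\int_{1-\kappa}^1\operatorname{arccosh}\omega(v)\,dv$.

**Theorem 3.** Fix $0<q<1/2$ and $\eta>0$. With implied constants depending only on $q$ and $\eta$,

$$U(N,k,q)\asymp\begin{cases}\sqrt k\,\exp\big(-N\,I(2\lfloor k/2\rfloor/N)\big),&2\leqslant k\leqslant(\kappa_*-\eta)N,\\ N^{-1/2}(4pq)^{N/2},&(\kappa_*+\eta)N\leqslant k\leqslant N.\end{cases}$$

*Proof.* We may assume that $N$ is large. Let $H$ be the binary entropy, and let $D(\xi)=\xi\ln\frac\xi q+(1-\xi)\ln\frac{1-\xi}p$.

*Step 1: the saddle point of (3).* For $q<\xi<1$, let

$$V(z)=\frac{\xi pz}{1+pz}-\frac{(1-\xi)qz}{1-qz}.$$

This function is strictly concave on $[0,1/q)$. It starts from $0$ with slope $\xi-q$ and tends to $-\infty$. Let $\delta_c(\xi)$ be its maximum. For $0\leqslant\delta\leqslant\delta_c$, let $z=z(\delta)$ be the smallest solution of $V(z)=\delta$, that is, of

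$$pq(1-\delta)z^2-(\xi-q-\theta\delta)z+\delta=0. \tag{9}$$

The discriminant equals $(\delta-q-\theta\xi)^2-4pq\xi(1-\xi)$ and first vanishes at $\delta_c$. Hence $\delta_c=q+\theta\xi-2\sqrt{pq\xi(1-\xi)}$. Put

$$\lambda=\frac1z\sqrt{\frac\delta{pq(1-\delta)}},\qquad\Psi(\xi,\delta)=2\xi\ln(1+pz)+2(1-\xi)\ln(1-qz)-\delta\ln(pqz^2)-H(\delta).$$

By (9), $\lambda\geqslant1$ with equality only at $\delta_c$, and

$$\cosh\ln\lambda=\frac{\xi-q-\theta\delta}{2\sqrt{pq\delta(1-\delta)}}. \tag{10}$$

The expression for $\Psi$ is stationary in $z$, so $\partial_\delta\Psi=2\ln\lambda$. Also $\Psi(\xi,0)=0$.

At $\delta_c$, the condition $V'(z)=0$ says that $\xi p/(1+pz)^2$ and $(1-\xi)q/(1-qz)^2$ have a common value $w$. Then $\delta_c=wz^2$ and $1-\delta_c=w/(pq)$. Substitution gives $\Psi(\xi,\delta_c)=D(\xi)$.

*Step 2: the exponent.* A triple with $a\approx\rho N$, $b=O(1)$ and $a+2d\approx\kappa N$ corresponds to

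$$\xi=\frac{1/2-\rho}{1-\rho},\qquad\delta=\frac{\kappa-\rho}{2(1-\rho)}.$$

Define $G(\rho,\kappa)=D(1/2)-(1-\rho)\big(D(\xi)-\Psi(\xi,\delta)\big)$. By stationarity we may hold $z$ fixed when differentiating, which gives

$$\partial_\kappa G=\ln\lambda,\qquad\partial_\rho G=\ln\frac{\xi z\sqrt{pq}}{q(1+pz)^2\sqrt{\delta(1-\delta)}}.$$

Choose $\rho(\kappa)=\max\{0,(\kappa-2q)/\theta\}$. Then $\delta=\min\{\kappa/2,q\}$, and the right side of (10) equals $\omega(1-\kappa)$. The function $q+\theta\delta+2\sqrt{pq\delta(1-\delta)}$ increases on $[0,1/2]$. Therefore $q<\xi\leqslant1/2$ and $\delta\leqslant\delta_c(\xi)$ for $\kappa\leqslant\kappa_*$, with $\delta=\delta_c$ exactly at $\kappa_*$.

When $\delta=q$, equation (9) reads $q(1+pz)^2=\xi z$, so $\partial_\rho G=0$. Thus the derivative of $G(\rho(\kappa),\kappa)$ is $\operatorname{arccosh}\omega(1-\kappa)$ on both parts of the path. It follows that

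$$G(\rho(\kappa),\kappa)=I(\kappa),\qquad I(\kappa_*)=D(1/2)=-\tfrac12\ln(4pq).$$

*Step 3: below the threshold.* Let $\kappa=2\lfloor k/2\rfloor/N$ and $\rho=\rho(\kappa)$. Consider a triple within $O(1)$ of $(\rho N,0,(\kappa-\rho)N/2)$, and put $n=N-a-b$, $x=t-a$. Stirling's formula and Lemma 7(a) give

$$\frac{\mu_N(t)}{\Pi_{n,d}(x)}\asymp\sqrt k\,\exp\big(-ND(1/2)+nD(x/n)-n\Psi(x/n,d/n)\big). \tag{11}$$

The exponent has bounded derivatives in $n$ and $x$. Its derivative in $d$ is $-2\ln\lambda\leqslant0$, and this is bounded when $\kappa>2q$, because then $d/n=q+O(1/N)$.

For the upper bound, take $a=\lceil\rho N\rceil$, $b=0$ and $d=\lfloor(\kappa N-a)/2\rfloor$. When $\kappa\leqslant2q$, we have $d=\kappa N/2$ exactly. In either case, (11) gives $B(t)\lesssim\sqrt k\,e^{-NI(\kappa)}$.

For the lower bound, note that (7) first holds at $i=\rho N+O(1)<t$. So Case 1 of Theorem 1 applies. Its triple is of the kind just considered, and has $d\leqslant\kappa N/2$. By (8) and (11), $B(t)\geqslant M_{N,k}(t)\gtrsim\sqrt k\,e^{-NI(\kappa)}$.

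The other term of $U$ is at most $e^{-ND(1/2)}\leqslant e^{-NI(\kappa)}$.

*Step 4: above the threshold.* Take $a=\lfloor\rho(\kappa_*)N\rfloor$, $b=0$ and $d=\lfloor(k-a)/2\rfloor$. By Lemma 7(b), $\Pi_{N-a,d}(t-a)$ is bounded below. Hence $U\asymp\mu_N(t)\asymp N^{-1/2}(4pq)^{N/2}$. ∎

Since $(4pq)^{N/2}\leqslant\exp(-2N(1/2-q)^2)$, the second case improves (1) for large $N$ under a much weaker hypothesis. At average accuracy $0.6$, we have $\kappa_*\approx0.0202$. Independence within groups of $2.1\%$ of the workers then already guarantees, up to a constant, the error of independent workers of accuracy $0.6$. The condition in [7] asks for groups of $N/6$.

### 4.2 Tasks with varying difficulty

Let the task be random. Define its margin $\Delta$ as $1/2$ minus the larger of the two class-conditional average error probabilities. As in [1], we use the Tsybakov condition [20]:

$$P(\Delta\leqslant\xi)\leqslant C_T\xi^\gamma\qquad(0<\xi<1/2). \tag{12}$$

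**Theorem 4.** Fix $k\geqslant2$ and $\gamma,C_T>0$. Let $d=\lfloor k/2\rfloor$ and $N\geqslant2k$. Over all models with $k$-wise independent errors that satisfy (12), the worst-case error of majority voting has order

$$N^{-\gamma/2}\ \text{ if }\gamma<2d,\qquad N^{-d}\ln N\ \text{ if }\gamma=2d,\qquad N^{-d}\ \text{ if }\gamma>2d.$$

The lower bounds hold for every rule based on the votes, even one that knows $\Delta$ and the distribution of the errors.

*Proof.* Constants may depend on $k$, $\gamma$ and $C_T$. Given the task and its label, the $2d$-th central moment of $S$ is the same as under independence, so it is $O(N^d)$. The conditional error is therefore $O((1+N\Delta_+^2)^{-d})$. By (12), its average is at most a constant times

$$\int_0^1\min\{1,(Nu^{1/d})^{-\gamma/2}\}\,du,$$

which has the stated order.

For the lower bound, let $q=1/2-\Delta\in[1/4,1/2)$. For any admissible triple, with $n=N-a-b$ and $x=t-a$, identity (2) gives $\mu_N(t)/\mu_n(x)\geqslant4^{-k}$. Also $|x-m_j|\leqslant N\Delta+O(1)$ for $j\leqslant d$, and $r_j\asymp\sqrt N$ for $1\leqslant j\leqslant d$. Hence (4) gives $K_j(x)^2\lesssim(1+N\Delta^2)^j$, and so $U\gtrsim(1+N\Delta^2)^{-d}$.

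Give $\Delta$ the density $C_T\gamma\xi^{\gamma-1}$ on a small interval $(0,\xi_0]$, and put the remaining mass at $1/2$. Choose the label uniformly and independently of $\Delta$. For $\Delta\leqslant\xi_0$, use the crowd of Theorem 2(b). Every rule then has error at least a constant times $\int_0^{\xi_0}(1+N\xi^2)^{-d}\xi^{\gamma-1}d\xi$, which again has the stated order. ∎

Optimizing the argument for Theorem 4 of [1] gives $(\ln N/N)^{\gamma/2}$ under full independence. The rate $N^{-\gamma/2}$ in fact holds exactly when $2\lfloor k/2\rfloor>\gamma$. In particular, pairwise independence suffices when $\gamma<2$.

## 5 Conclusion

For binary tasks, the minimax label error is determined up to an absolute constant by the number of workers, their degree of independence and their average accuracy. Majority voting attains it without knowing any of these parameters.

We have not optimized the constants. Near $k=\kappa_*N$, Theorem 2 remains sharp, but we have not reduced (6) to an elementary expression. It would also be useful to find the best rule when the individual accuracies of dependent workers are known.

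## Appendix A

Throughout, $0<q\leqslant1/2$, $0\leqslant k\leqslant n$ and $x\in\{0,\dots,n\}$. Lemmas 1 and 2 are versions of classical results [17,18].

**Lemma 1.** There is a set $Z\subseteq\{0,\dots,n\}\setminus\{x\}$ of size $k$ such that $M_{n,k}(x)$ is attained by a law $\nu^*$ supported on $Z\cup\{x\}$. The polynomial $f(s)=\prod_{z\in Z}\frac{s-z}{x-z}$ is nonnegative on $\{0,\dots,n\}$ and satisfies $\mathbb E_nf=M_{n,k}(x)$. Moreover,

$$f(s)=s^a(n-s)^bF(s-a),\qquad F(s)=g(s)g(s+1),$$

where $a,b\in\{0,1\}$, $g$ is a real polynomial, and $F\geqslant0$ on the integers.

*Proof.* The linear program defining $M_{n,k}(x)$ is feasible and bounded, with $k+1$ independent equality constraints. An optimal basis consists of $k+1$ points that support an optimizer $\nu^*$. Its dual solution is a polynomial $f$ of degree at most $k$ with $f\geqslant\mathbb I_{\{x\}}$ on $\{0,\dots,n\}$, with equality on the basis. Since $\nu^*(x)\geqslant\mu_n(x)>0$, the basis contains $x$. Let $Z$ be its other points.

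The zeros of $f$ are simple. So every maximal run of consecutive points of $Z$ that avoids $0$ and $n$ has even length. After removing $0$ or $n$ from boundary runs of odd length, $Z$ splits into pairs $\{z,z+1\}$. Each factor $(s-z)(s-z-1)$ is nonnegative on the integers. The remaining constant is positive because $f(x)=1$, and it can be absorbed into $g$. ∎

**Lemma 2.** Every $\nu\in\mathcal A_{n,k}$ satisfies $\nu(S\geqslant x)\leqslant\mu_n(S>x)+M_{n,k}(x)$.

*Proof.* Use the notation of Lemma 1. For $s\in\{0,\dots,n\}$ outside $Z\cup\{x\}$, Lagrange interpolation gives a signed measure $c_s$ on $Z\cup\{x,s\}$ that annihilates polynomials of degree at most $k$. It has $c_s(s)=1$ and $c_s(x)=-f(s)<0$.

The function $u\mapsto c_s([u,\infty))$ is constant on each of the $k+1$ gaps between these points, and it vanishes outside their range. It is nonzero, and integration by parts shows that it is orthogonal to all polynomials of degree below $k$. It therefore has $k$ sign changes, so its values alternate in sign. Since $c_s(x)<0$, we get

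$$c_s(S\geqslant x)\leqslant0\leqslant c_s(S>x).$$

Now $\nu=\nu^*+\sum_s\nu(s)c_s$, because the difference is supported on $k+1$ points and annihilates polynomials of degree at most $k$. Thus $\nu(S\geqslant x)\leqslant\nu^*(S\geqslant x)$. The same representation of $\mu_n$ gives $\nu^*(S>x)\leqslant\mu_n(S>x)$. ∎

The next lemma resembles the identity for odd $k$ at $x=n$ in [13,14]. Its threshold is closely related to Theorem 27 of [13].

**Lemma 3.** If $x\geqslant1$ and $k\geqslant2\lceil nq\rceil-1$, then

$$\frac{M_{n,k}(x)}{\mu_n(x)}\geqslant\frac{M_{n-1,k-1}(x-1)}{\mu_{n-1}(x-1)}.$$

*Proof.* Given $\nu'\in\mathcal A_{n-1,k-1}$, set $\nu(s)=nq\,\nu'(s-1)/s$ for $s\geqslant1$, and choose $\nu(0)$ to make the total mass one. By (2), $\nu$ has the required $k$ moments, and $\nu(x)/\mu_n(x)=\nu'(x-1)/\mu_{n-1}(x-1)$. It remains to show that $\nu(0)\geqslant0$.

Let $l=\lceil nq\rceil$. By (3), $K_l(0)\ne0$, and by (5), $K_l(1)/K_l(0)=1-l/(nq)\leqslant0$. So $K_l$ has a zero $\zeta\in(0,1]$. The polynomial $h(s)=K_l(s)^2/(s-\zeta)$ has degree $2l-1\leqslant k$. Orthogonality gives $\sum_s\nu(s)h(s)=\mathbb E_nh=0$. Since $h(0)<0$ and $h(s)\geqslant0$ for $s\geqslant1$, we have $\nu(0)\geqslant0$. ∎

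**Lemma 4.** Suppose $nq\geqslant1$. Let $J=J_{n,x}$, $\sigma_j^2=r_j^2+r_{j+1}^2=pq(2j(n-j)+n)$ and $\sigma=\sigma_x$.

(a) $P(J<m_x-\sigma/10)\geqslant1/100$.

(b) For every integer $0\leqslant d\leqslant m_x$,
$$\mathbb E\big[(m_x-J)^2\mid J\leqslant d\big]^{1/2}\leqslant\max\{m_x-d,2\sigma\}+4\sigma.$$

*Proof.* Note that $\sigma^2\geqslant npq\geqslant1/2$.

(a) In the orthonormal basis $e_s=\mathbb I_{\{s\}}/\sqrt{\mu_n(s)}$, the operator $L$ is symmetric and tridiagonal, with diagonal entries $m_s$ and off-diagonal entries $-r_s$. The law of $J$ is its spectral measure at $e_x$. So $J$ has mean $m_x$ and variance $\sigma^2$, and

$$\mathbb E(J-m_x)^4=\|(L-m_x)^2e_x\|^2=\sigma^4+\theta^2\sigma^2+r_x^2r_{x-1}^2+r_{x+1}^2r_{x+2}^2.$$

Consecutive nonzero values of $r_j^2$ differ by a factor of at most $2$. Hence the fourth moment is at most $3\sigma^4+\sigma^2\leqslant5\sigma^4$.

Let $W=(m_x-J)/\sigma$. Hölder's inequality gives $\mathbb E|W|\geqslant1/\sqrt5$. Since $\mathbb EW=0$ and $\mathbb EW^2=1$,

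$$\frac1{2\sqrt5}\leqslant\mathbb EW_+\leqslant\frac1{10}+\sqrt{P(W>1/10)},$$

which proves (a).

(b) Put $u_j=m_x-j$ and $T_j=|x-m_j|$. Expanding the definitions gives

$$T_j^2-2\sigma_j^2=u_j^2-2\sigma^2,\qquad x-m_j=2pq(2x-n)+\theta u_j.$$

Suppose $u_j\geqslant2\sigma$. Then $T_j^2\geqslant2\sigma_j^2+u_j^2/2$ and $\sqrt2\,\sigma_j\leqslant T_j\leqslant2\sigma^2+u_j\leqslant(1+\sigma)u_j$. Define $\tau>1$ by $\tau-1/\tau=1/(1+\sigma)$. By the Cauchy–Schwarz inequality,

$$(\tau r_{j+1}+r_j/\tau)^2\leqslant\big(2+(1+\sigma)^{-2}\big)\sigma_j^2\leqslant2\sigma_j^2+u_j^2/2\leqslant T_j^2.$$

Induction in (4), starting from $K_{-1}=0$, now gives $|K_{j+1}(x)|\geqslant\tau|K_j(x)|$ whenever $u_j\geqslant2\sigma$. For these $j$ we have $P(J=j)\leqslant\beta P(J=j+1)$, where $\beta=(1+\sigma)/(2+\sigma)\geqslant\tau^{-2}$.

Let $j_0=\min\{d,\lfloor m_x-2\sigma\rfloor+1\}$ and $Y=(j_0-J)_+$. Then $P(Y\geqslant i\mid J\leqslant d)\leqslant\beta^i$, so

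$$\mathbb E[Y^2\mid J\leqslant d]\leqslant\sum_{i\geqslant1}(2i-1)\beta^i=(1+\sigma)(3+2\sigma)\leqslant16\sigma^2.$$

On $\{J\leqslant d\}$ we have $0\leqslant m_x-J\leqslant\max\{m_x-d,2\sigma\}+Y$. Minkowski's inequality proves (b). ∎

**Lemma 5.** Let $g$ have degree $d\leqslant nq$, and suppose that $F(s)=g(s)g(s+1)$ is nonnegative on the integers. Then

$$\mu_n(x)F(x)\leqslant120\,\Pi_{n,d}(x)\,\mathbb E_nF.$$

*Proof.* The case $d=0$ is immediate, so assume $d\geqslant1$. Put $\delta=d/n\leqslant q$, $g_0(s)=g(s)$ and $g_1(s)=g(s+1)$. Norms are taken in $L^2(\mu_n)$.

Apply (5) for $\mu_{n+1}$ and sum by parts. This gives

$$(n+1)pq\,\|g_1-g_0\|^2=\mathbb E_{n+1}[g\,Lg]\leqslant d\,\mathbb E_{n+1}g^2=d\big(p\|g_0\|^2+q\|g_1\|^2\big).$$

Since $2\mathbb E_nF=\|g_0\|^2+\|g_1\|^2-\|g_1-g_0\|^2$, it follows that

$$2\mathbb E_nF\geqslant(1-\delta/q)\|g_0\|^2+(1-\delta/p)\|g_1\|^2. \tag{13}$$

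Both coefficients are nonnegative.

Now return to $\mu_n$. Let $\Lambda=\sum_{j\leqslant d}K_j(x)^2$ and $\Gamma^2=\mathbb E[(m_x-J)^2\mid J\leqslant d]$. For $h$ of degree at most $d$, expansion in the $K_j$ gives

$$|h(x)|\leqslant\sqrt\Lambda\,\|h\|,\qquad|((m_x-L)h)(x)|\leqslant\sqrt\Lambda\,\Gamma\|h\|.$$

Multiplying these bounds and using (5), we obtain

$$px\,h(x-1)h(x)+q(n-x)\,h(x)h(x+1)\leqslant\Lambda\Gamma\|h\|^2.$$

For $h=g_0$ and for $h=g_1$, both products on the left are values of $F$, and hence nonnegative. Keeping only the one equal to $F(x)$ gives

$$q(n-x)F(x)\leqslant\Lambda\Gamma\|g_0\|^2,\qquad pxF(x)\leqslant\Lambda\Gamma\|g_1\|^2.$$

Substituting into (13) yields

$$2\Lambda\Gamma\,\mathbb E_nF\geqslant\big((q-\delta)(n-x)+(p-\delta)x\big)F(x)=(m_x-d)F(x).$$

If $m_x-d>\sigma/10$, Lemma 4(b) gives $\Gamma\leqslant60(m_x-d)$, and the claim follows. Otherwise Lemma 4(a) gives $\Pi_{n,d}(x)\geqslant1/100$, and the claim follows from $\mu_n(x)F(x)\leqslant\mathbb E_nF$. ∎

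**Lemma 6.** Let $q_1,\dots,q_N\in[0,1]$ have average $q$. Let $P_\varepsilon$ be the law of a sum of independent bits with means $q_j^\varepsilon=q_j+\varepsilon(1-q_j)$. There is a random $\varepsilon\in[0,1]$ such that $\mathbb EP_\varepsilon(s)\leqslant C\mu_N(s)$ for all $s$, where $C$ is absolute.

*Proof.* All implied constants in this proof are absolute. Put

$$\sigma^2=Npq,\qquad v=\sum_jq_j(1-q_j)=\sigma^2-\sum_j(q_j-q)^2,\qquad u=\frac{s-Nq}\sigma.$$

*Case 1: $\sigma\leqslant2$.* Take $\varepsilon=0$. The union bound and Maclaurin's inequality give

$$P_0(s)\leqslant\tbinom Nsq^s\leqslant p^{-N}\mu_N(s)\leqslant e^{4\sigma^2}\mu_N(s).$$

In the remaining cases $\sigma>2$. Then $s+1\leqslant\sigma^2(3+|u|)$, so Stirling's formula gives

$$e^{-ND(s/N)}\lesssim\sqrt{s+1}\,\mu_N(s)\lesssim\sigma\sqrt{3+|u|}\,\mu_N(s). \tag{14}$$

*Case 2: $v\geqslant\sigma^2/2$.* Again take $\varepsilon=0$. We locate the maximum of $P_0/\mu_N$ (compare [21]). Let $P^{(i)}$ and $P^{(ij)}$ be the laws of the sum with the indicated bits omitted. The increment of $P_0/\mu_N$ from $s$ to $s+1$ has the sign of

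$$\begin{aligned}p(s+1)P_0(s+1)-q(N-s)P_0(s)&=\sum_i(q_i-q)P^{(i)}(s)\\&=\frac1N\sum_{i<j}(q_i-q_j)^2\big(P^{(ij)}(s)-P^{(ij)}(s-1)\big).\end{aligned}$$

A sum of independent bits is unimodal, with its modes within distance $1$ of its mean [22]. Each $P^{(ij)}$ has its mean in $[Nq-2,Nq]$. Hence $P_0/\mu_N$ attains its maximum at some $s$ with $|s-Nq|\leqslant3$.

At this point $ND(s/N)\leqslant u^2\leqslant9/4$, so (14) gives $\mu_N(s)\gtrsim1/\sigma$. Fourier inversion gives $P_0(s)\leqslant\frac1{2\pi}\int_{-\pi}^\pi e^{-v(1-\cos\phi)}d\phi\lesssim1/\sigma$. The ratio is therefore bounded.

*Case 3: $v<\sigma^2/2$.* Here $P_0$ may be much more concentrated than $\mu_N$. We spread it out by taking $\varepsilon$ uniform on $[0,\varepsilon_0]$, where $\varepsilon_0=\sigma/(16N)$.

Let $Q_\varepsilon(s)$ be $P_\varepsilon(S\geqslant s)$ if $s\geqslant Nq$, and $P_\varepsilon(S\leqslant s)$ otherwise. Apply Markov's inequality to $z^S$ with $z=sp/((N-s)q)$, taking limits when $s\in\{0,N\}$. This gives

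$$Q_\varepsilon(s)\leqslant e^{-ND(s/N)}\prod_j(1+w_j),\qquad w_j=\frac u\sigma(q_j^\varepsilon-q)\in\big[-1,|u|/2\big].$$

We have $\sum_jw_j\leqslant|u|/16$ and $\sum_jw_j^2\geqslant(u/\sigma)^2(1-\varepsilon)^2(\sigma^2-v)\geqslant u^2/4$. On the stated range, $\ln(1+w)\leqslant w-w^2/(2+|u|)$. Therefore

$$\prod_j(1+w_j)\leqslant\exp\Big(\frac{|u|}{16}-\frac{u^2}{8+4|u|}\Big)\leqslant e^{1/4-|u|/16}.$$

Together with (14), this gives

$$Q_\varepsilon(s)\lesssim\sigma e^{-|u|/32}\mu_N(s)\qquad(0\leqslant\varepsilon\leqslant\varepsilon_0). \tag{15}$$

If $s>3N/4$, then $|u|\geqslant N/(4\sigma)\geqslant\sigma$. In this range $P_\varepsilon(s)\leqslant Q_\varepsilon(s)\lesssim\mu_N(s)$.

If $s\leqslant3N/4$, use

$$\frac d{d\varepsilon}P_\varepsilon(S>s)=\frac{N-s}{1-\varepsilon}P_\varepsilon(s)\geqslant\frac N4P_\varepsilon(s).$$

Integrating over $[0,\varepsilon_0]$ and applying (15), we get

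$$\mathbb EP_\varepsilon(s)\leqslant\frac{64}\sigma\big(P_{\varepsilon_0}(S>s)-P_0(S>s)\big)\leqslant\frac{64}\sigma\min\{P_{\varepsilon_0}(S\geqslant s),P_0(S\leqslant s)\}\lesssim\mu_N(s).\qquad∎$$

The last lemma uses the notation of Step 1 in the proof of Theorem 3. Asymptotics of this kind are classical (see [23]). We prove the uniform version that we need.

**Lemma 7.** Fix $q$.

(a) Uniformly for $(\xi,\delta)=(x/n,d/n)$ in a compact subset of $\{q<\xi<1,\ 0\leqslant\delta<\delta_c(\xi)\}$,

$$\sum_{j\leqslant d}K_j(x)^2\asymp(d+1)^{-1/2}e^{n\Psi(\xi,\delta)}.$$

(b) If $n\to\infty$, $x/n\to\xi\in(q,1)$ and $\liminf d/n>\delta_c(\xi)$, then $\liminf\Pi_{n,d}(x)>0$.

*Proof.* (a) The case $d=0$ is immediate. For $d\geqslant1$ we have $\binom nd\asymp d^{-1/2}e^{nH(\delta)}$. Write $K_j(x)=\sqrt{\binom nj(pq)^{-j}}\,A_j$. Then $A_0=1$, and (4) becomes

$$(n-j)A_{j+1}+pq\,jA_{j-1}=(x-m_j)A_j.$$

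Put $R(u)=u/((1-u)z(u))$, with $R(0)=\xi-q$. By (9), $(1-u)R+pq\,u/R=\xi-q-\theta u$. Also, $R$ is the weighted mean of $p$ and $-q$ with weights $\xi/(1+pz)$ and $(1-\xi)/(1-qz)$. Since $z(u)$ increases, $R$ decreases. Induction in the recurrence therefore gives $A_{j+1}/A_j\geqslant R(j/n)>0$ for $j<d$.

Comparing derivatives shows that $\Psi=H(\delta)-\delta\ln(pq)+2\int_0^\delta\ln R(u)\,du$. Hence

$$K_d(x)^2\geqslant\tbinom nd(pq)^{-d}\exp\Big(2n\int_0^\delta\ln R(u)\,du\Big)\gtrsim d^{-1/2}e^{n\Psi}.$$

The same ratio bound gives $K_{j+1}(x)^2/K_j(x)^2\geqslant\lambda_0^2\,j/(j+1)$ for $1\leqslant j<d$, where $\lambda_0>1$ is a uniform lower bound for $\lambda$. Moreover $K_1(x)^2=n(\xi-q)^2/(pq)\gtrsim1$. Thus $\sum_{j\leqslant d}K_j(x)^2\lesssim K_d(x)^2$.

It remains to bound $K_d(x)$ from above. Let $\Phi(z)=(1+pz)^x(1-qz)^{n-x}$ and $z=z(\delta)$. The function $\ln|\Phi(ze^{i\phi})|$ is concave in $\cos\phi$, with slope $nzV'(z)$ at $\cos\phi=1$. Therefore

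$$|\Phi(ze^{i\phi})|\leqslant\Phi(z)\,e^{-nzV'(z)(1-\cos\phi)}.$$

On the compact set, $z\geqslant\delta$ and $V'(z)\gtrsim1$. Cauchy's formula applied to (3) gives $\binom ndA_d\lesssim d^{-1/2}z^{-d}\Phi(z)$. Hence $K_d(x)^2\lesssim d^{-1/2}e^{n\Psi}$.

(b) The $l$-th moment of $J/n$ is $\langle e_x,(L/n)^le_x\rangle$. It involves only entries of $L/n$ within distance $l$ of $x$. These diagonal entries tend to $q+\theta\xi$, and the off-diagonal entries tend to $-\sqrt{pq\xi(1-\xi)}$. So $J/n$ converges in distribution to

$$q+\theta\xi-2\sqrt{pq\xi(1-\xi)}\cos\phi,$$

with $\phi$ uniform on $[0,\pi]$. The support of this law is an interval whose left endpoint is $\delta_c(\xi)$, which proves (b). ∎
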